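\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lE}{\underline{E}}
\newcommand{\uE}{\overline{E}}
\newcommand{\ECG}{E_{\mathrm{CG}}}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{Error Exponents for Quantum Measurement Compression\\ beyond Convex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng and Gao derived from convex splitting an achievable trace-distance error exponent for simulating a quantum measurement with classical communication. We study how far this exponent can be improved by arbitrary protocols, in finite dimensions and with free shared randomness. For every rank-one measurement on a full-rank state that is not maximally mixed, we determine the optimal exponent at all rates between the entropy and a critical rate. For every measurement with positive information variance, we determine the leading term of the optimal exponent at the threshold rate. It exceeds that of Cheng and Gao by a factor between one and two, governed by a quantum Fisher information, and both extremes occur. For equiangular tight frames on the maximally mixed state, we improve their exponent by a factor of four. A lower bound on the error shows that this factor becomes optimal as the redundancy of the frame grows, at every rate between the threshold and the rate of sending the outcome uncompressed.
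\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\emph{Measurement compression} \cite{WM01,Win04,WHBH12} separates the information that a quantum measurement extracts from the noise that it generates. \emph{Convex splitting} \cite{ADJ17} yields one-shot protocols for this task \cite{AJW19}, and Cheng and Gao \cite[\S5.4]{CG23} used it to obtain an error exponent in trace distance. Their bound for convex splitting itself is now known to be exponentially tight \cite{CGLQ26}; see also \cite{Wil26} for the sample complexity. This does not say whether the protocol built on it is optimal. In this paper we compare it with all protocols.

We consider the following problem. Let $\rho>0$ be a state on $\mathbb C^d$, and let $\{\Lambda_x\}_{x\in\mathcal X}$ be a POVM with $N$ nonzero effects. Alice holds $n$ copies of $\rho$, shares free randomness with Bob, and sends him one of $L$ messages. Bob must output the outcomes of $\Lambda^{\otimes n}$, correctly correlated with a purifying reference. Let $\eps_n(L)$ be the least trace-distance error (Definition~\ref{defn:protocol}), and put
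\[
\lE(r):=\liminf_{n\to\infty}-\tfrac1n\log\eps_n(\lfloor \mathrm e^{nr}\rfloor),\qquad
\uE(r):=\limsup_{n\to\infty}-\tfrac1n\log\eps_n(\lfloor \mathrm e^{nr}\rfloor).
\]
Let $\theta_{XR}$ be the joint state of one outcome and its reference. We write $I$ for its mutual information, which is the threshold rate \cite{Win04}, and $V$ for its information variance.

With free shared randomness, the argument of Cheng and Gao gives\footnote{Their proof bounds the error by a covering error for $(U:RX)$, which vanishes as the shared randomness grows, plus the square root of twice a covering error for $(U:R)$ with $L$ codewords. By data processing, the best auxiliary variable is then $U=X$.}
\begin{equation}\label{eq:CG}
\lE(r)\ge \ECG(r):=\max_{\alpha\in[1,2]}\frac{\alpha-1}{2\alpha}\big(r-I^*_\alpha(X:R)_\theta\big),
\end{equation}
where $I_\alpha^*(X:R)_\theta=\inf_{\sigma_R}D_\alpha^*(\theta_{XR}\|\theta_X\otimes\sigma_R)$ is the sandwiched R\'enyi information. This is a covering exponent, halved by the square root in Uhlmann's theorem. Two questions arise:
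\begin{align}
&\textbf{What is the optimal exponent, and is the square root necessary?}\tag{Q1}\label{Q1}\\
&\textbf{Must every protocol pay a covering error?}\tag{Q2}\label{Q2}
\end{align}

Regarding \eqref{Q1}, put $\theta_x:=\rho^{1/2}\Lambda_x\rho^{1/2}$ and define, for $\alpha>1$,
\begin{equation}\label{eq:J}
J_\alpha:=\frac{\alpha}{\alpha-1}\log\sum_{x\in\mathcal X}\Big\|\theta_x^{\frac{\alpha}{2\alpha-1}}\rho^{\frac{1-\alpha}{2\alpha-1}}\Big\|_{2\alpha-1}^{\frac{2\alpha-1}{\alpha}} .
\end{equation}
This equals $\min_{q_X}D_{\alpha,z}(\theta_{XR}\|q_X\otimes\theta_R)$ for the $\alpha$-$z$ R\'enyi divergence \cite{AD15} with $z=\alpha-\frac12$. If the effects have rank one and $\rho\ne\one/d$, we prove (Corollary~\ref{coro:exact})
\begin{equation}\label{eq:intro-exact}
\lE(r)=\uE(r)=\max_{\alpha\in(1,2]}(\alpha-1)(r-J_\alpha),\qquad I<r\le r_{\mathrm c},
\end{equation}
where the critical rate $r_{\mathrm c}$ is strictly larger than $I$. For effects of any rank with $V>0$, we prove that as $\delta\downarrow0$ (Corollary~\ref{coro:threshold}),
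\begin{equation}\label{eq:intro-threshold}
\lE(I+\delta),\ \uE(I+\delta)=\frac{\delta^2}{2(V+F)}+O(\delta^3),
\qquad\text{whereas}\qquad
\ECG(I+\delta)=\frac{\delta^2}{4V}+o(\delta^2).
\end{equation}
Here $F\in[0,V]$ is a quarter of the quantum Fisher information of $\theta_{XR}$ for the generator $\log\theta_R$; see \eqref{eq:F}. It vanishes when the effects commute with $\rho$. At the other extreme, for a basis unbiased to an eigenbasis of $\rho\neq\one/d$, the bound \eqref{eq:CG} is exactly optimal on an interval of rates (Section~\ref{sec:bases}). So the square root cannot be removed in general.

Regarding \eqref{Q2}, a POVM with commuting effects can be simulated with zero error at every rate above $\log\sum_x\|\Lambda_x\|_\infty$ \cite{CLMW11}. We show that this fails for noncommuting effects. Take $\rho=\one/d$ and an equiangular tight frame of $N>d\ge2$ vectors. Then $\log\sum_x\|\Lambda_x\|_\infty=I=\log d$, and yet (Corollary~\ref{coro:frames})
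\begin{equation}\label{eq:intro-frames}
4\,\ECG(r)=r-\log d\ \le\ \lE(r)\ \le\ \uE(r)\ \le\ \frac{\log(2N/d-1)}{\log(N/d)}\,(r-\log d),\qquad \log d<r<\log N .
\end{equation}
The ratio of the two bounds tends to one as $N/d\to\infty$.

The main new tool is an unbiased way of turning a random codebook into a measurement (Lemma~\ref{lemm:key}). Uhlmann's theorem corrects each codebook separately and pays for the size of the correction. We arrange that the correction has an exactly known mean. Its first-order fluctuations then cancel when Alice and Bob average over their shared randomness.

The closest earlier results are the following. Exact exponents are known for classical channel simulation \cite{LLY24,OCCB24}. In purified distance they are known for smoothing the max-relative entropy \cite{LYH23} and, below a critical rate, for channel simulation with free entanglement \cite{LY21}. Inserting the relative-entropy covering bound of \cite{CGH25} into the Uhlmann step gives the exponent $\max_{\alpha\in[1,2]}\frac{\alpha-1}{2}\big(r-D^*_\alpha(\theta_{XR}\|\theta_X\otimes\theta_R)\big)$ for our task. This has the same leading term as $\ECG$ in \eqref{eq:intro-threshold}, and it is half of our lower bound in \eqref{eq:intro-frames}. Differences between classical and quantum smoothing in trace distance are discussed in \cite{BY25,RT26}. Single-copy simulation by measurements with few outcomes is studied in \cite{OGWA17,SMO21}.

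\medskip
The paper is organized as follows. Section~\ref{sec:prelim} proves upper and lower bounds on the error at a fixed blocklength. Section~\ref{sec:exponents} derives the exponents. Section~\ref{sec:app} applies them to particular measurements, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and Measurement Compression}\label{sec:prelim}

Logarithms are natural, $\|\cdot\|_p$ is the Schatten norm, and $Y_+$ is the positive part of $Y$. In this section $n$ is fixed, $x$ ranges over $\mathcal X^n$, and $\rho,\Lambda_x,\theta_x$ denote the $n$-fold tensor products on $\mathsf S:=(\mathbb C^d)^{\otimes n}$.

\begin{defn}[Measurement compression]\label{defn:protocol}
A protocol with $L$ messages has three steps.
\begin{enumerate}[1.]
\item Alice and Bob share a random variable $\omega$, independent of the source.
\item Alice measures a POVM $\{\Upsilon_l^\omega\}_{l=1}^L$ on $\mathsf S$ and sends the outcome $l$.
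\item Bob outputs a string $x(\omega,l)\in\mathcal X^n$.
\end{enumerate}
The simulated effects are $\widetilde\Lambda_x:=\E\sum_{l:\,x(\omega,l)=x}\Upsilon_l^\omega$. With $\widetilde\theta_x:=\rho^{1/2}\widetilde\Lambda_x\rho^{1/2}$, the error is
\begin{equation}\label{eq:error}
\eps:=\frac12\sum_x\|\theta_x-\widetilde\theta_x\|_1=\sum_x\Tr(\theta_x-\widetilde\theta_x)_+ .
\end{equation}
Its infimum over all protocols is $\eps_n(L)$.
\end{defn}

The unnormalized conditional states of the reference are the transposes of $\theta_x$ and $\widetilde\theta_x$, so \eqref{eq:error} is the criterion of \cite[\S5.4]{CG23}. Private randomness of Bob can be included in $\omega$.

Our approach is to cut a dilation of the measurement into polynomially many blocks. Let $\mathsf K:=\bigoplus_x\supp\theta_x$, let $\Pi_x$ be the projection onto the $x$-th summand, and let $\Theta:=\bigoplus_x\theta_x$. Define an isometry $\Phi:\mathsf S\to\mathsf K$ by
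\[
\Pi_x\Phi=\theta_x^{1/2}\rho^{-1/2},\qquad\text{so that}\qquad \Phi^\dagger\Pi_x\Phi=\Lambda_x .
\]
Both spaces are $n$-th tensor powers, and $\Phi$ intertwines the permutation actions of $\mathfrak S_n$ on them.

Decompose each eigenspace of $\rho$ into orthogonal irreducible subspaces $\mathsf S_a$. Write $S_a$ for the projection onto $\mathsf S_a$, $d_a$ for its dimension, and $\lambda_a$ for the eigenvalue of $\rho$ on it.

Decompose each eigenspace of $\Theta$ into orthogonal subspaces $\mathsf K_m$ that are minimal among those invariant under $\mathfrak S_n$ and all $\Pi_x$. Write $K_m$ for the projection and $\mu_m$ for the eigenvalue. By minimality, $\mathsf K_m$ lives on a single type class $\mathcal T_m\subset\mathcal X^n$, of size $t_m$. For the same reason, $\Pi_x\mathsf K_m$ is irreducible under the stabilizer of $x\in\mathcal T_m$. Its dimension $e_m$ does not depend on $x$, and $e_m=1$ if the effects have rank one.

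By Fact~\ref{fact:symmetry} below, the polynomial
\[
\nu:=(n+1)^{(Nd)^2}
\]
bounds the number of irreducible summands of $\mathsf S$ and of $\mathsf K$. It therefore also bounds the number of indices $m$ and the number of type classes.

Put $\Phi_{ma}:=K_m\Phi S_a$ and $v_{ma}:=\|\Phi_{ma}\|_\infty$, and discard the pairs with $v_{ma}=0$. Each remaining block has a \emph{cost} and a \emph{level}:
\begin{equation}\label{eq:cost}
c_{ma}:=v_{ma}\sqrt{\lambda_ad_a\cdot\mu_mt_me_m},\qquad \ell_{ma}:=v_{ma}^2\,\frac{d_a}{e_m}.
\end{equation}
Since $\lambda_ad_a=\Tr\rho S_a\le1$ and $\mu_mt_me_m=\Tr\Theta K_m\le1$, we have $c_{ma}\le v_{ma}$.

The codebook is drawn as follows. Fix $L_0\in\mathbb N$. From each type class $\mathcal T$ draw $L_0$ independent uniform samples. For $x\in\mathcal T$, let $W_x$ be $|\mathcal T|/L_0$ times the number of samples equal to $x$. Then $W:=\sum_xW_x\Pi_x$ has mean $\one$, and at most $\nu L_0$ of the $W_x$ are nonzero. Set
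\[
u_{ma}:=\frac{d_a}{e_mL_0},\qquad u_*:=\frac1{200\nu^4},\qquad
g(u):=\begin{cases}1-4\nu^2u,&u\le u_*,\\[2pt] \big(8\nu^2\sqrt{1+u}\big)^{-1},&u>u_*.\end{cases}
\]

Our first result shows that the codebook can carry all blocks at once, with a known attenuation on average.

\begin{lemm}[Unbiased sampling]\label{lemm:key}
There is a contraction $C$ on $\mathsf K$, depending on $W$ and with range in $\supp W$, such that
\[
\E\big[W^{1/2}C\big]\,\Phi_{ma}=g(u_{ma})\,\Phi_{ma}\qquad\text{for all }m,a .
\]
\end{lemm}

It leads to a protocol that gives up a fraction $\kappa_{ma}$ of each block.

\begin{lemm}[Direct bound at fixed blocklength]\label{lemm:direct}
Let $\kappa_{ma}\in[0,1]$ be such that $\Phi':=\sum_{m,a}\frac{1-\kappa_{ma}}{g(u_{ma})}\Phi_{ma}$ is a contraction. Then
\[
\eps_n(\nu L_0)\le2\sum_{m,a}\kappa_{ma}c_{ma}.
\]
\end{lemm}

Conversely, every protocol pays for each block of high level.

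\begin{lemm}[Converse bound at fixed blocklength]\label{lemm:converse}
If $\ell_{ma}\ge8L$, then $\eps_n(L)\ge c_{ma}/4$.
\end{lemm}

The three lemmas are proved in Section~\ref{sec:proofs}.

\subsection{Preliminaries}

We call an operator \emph{invariant} if it commutes with $\mathfrak S_n$.

\begin{fact}[Permutation symmetry]\label{fact:symmetry}
\leavevmode
\begin{enumerate}[(i)]
\item A decomposition of $(\mathbb C^k)^{\otimes n}$ into irreducible subspaces has at most $(n+1)^{k^2}$ summands.
\item Let $P$ project onto a sum of irreducible subspaces of dimension $d'$. If $Y=PYP\ge0$ is invariant, then $Y\le(\Tr Y/d')P$.
\end{enumerate}
\end{fact}

Indeed, the number of summands is at most the dimension $\binom{n+k^2-1}{n}$ of the commutant. In (ii), each eigenspace of $Y$ in the range of $P$ has dimension at least $d'$.

\begin{fact}[Structure of the blocks]\label{fact:blocks}
Let $x\in\mathcal T_m$.
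\begin{enumerate}[(i)]
\item If $Y$ is an invariant operator on $\mathsf K_m$, then $\Pi_xY\Pi_x=\frac{\Tr Y}{t_me_m}\Pi_xK_m$.
\item $\Pi_x\Phi_{ma}=\sqrt{\ell_{ma}/t_m}\;U_x$, where $U_x$ is a partial isometry with $U_xU_x^\dagger=\Pi_xK_m$ and $U_x^\dagger U_x\le S_a$.
\item $\|\Theta^{1/2}\Pi_x\Phi_{ma}\rho^{1/2}\|_1=e_m\sqrt{\mu_m\lambda_a\ell_{ma}/t_m}=c_{ma}/t_m$.
\end{enumerate}
\end{fact}

\begin{proof}
By Schur's lemma for the stabilizer of $x$, the operator $\Pi_xY\Pi_x$ is a multiple of $\Pi_xK_m$. Its trace is the same for all $x\in\mathcal T_m$, which gives (i). By Schur's lemma for $\mathfrak S_n$, we have $\Phi_{ma}^\dagger\Phi_{ma}=v_{ma}^2S_a$. Applying (i) to $Y=\Phi_{ma}\Phi_{ma}^\dagger$ gives (ii), and (iii) follows.
\end{proof}

\subsection{Proofs of the Bounds at Fixed Blocklength}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lemm:key}]
Since $W$ commutes with each $K_m$, we construct $C$ on each $\mathsf K_m$ separately and drop the index $m$. On this space, $W$ is the average of $L_0$ independent copies of $t\Pi_x$, with $x$ uniform on $\mathcal T$. For invariant projections $Q,Q'$, Fact~\ref{fact:blocks}(i) therefore gives
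\begin{equation}\label{eq:variance}
\E\|Q(W-\one)Q'\|_2^2\le\frac{t^2}{L_0}\,\E_x\Tr[\Pi_xQ\Pi_xQ']=\frac{\Tr Q\,\Tr Q'}{eL_0}.
\end{equation}

Let $P_1,P_2,\dots$ be the isotypic projections of $\mathsf K_m$. Order them so that the dimensions $d_1\le d_2\le\cdots$ of their irreducible representations increase. Put $u_j:=d_j/(eL_0)$ and $Q_j:=P_1+\dots+P_j$, with $Q_0=0$. Then $\Tr Q_j\le\nu d_j$. Let $k\ge0$ be the number of indices with $u_j\le u_*$, and let $\Gamma_j$ be the projection onto the range of $W^{1/2}Q_j$.

\smallskip\noindent\emph{Construction.}
We orthogonalize in this order. Define
\[
M_j:=(\one-\Gamma_{\min\{j-1,k\}})W^{1/2}P_j=C_j|M_j|,\qquad C^\circ:=\sum_{j\le k}C_j+\frac1\nu\sum_{j>k}C_j,
\]
where $C_j$ is the partial isometry in the polar decomposition of $M_j$. The initial spaces of the $C_j$ are orthogonal. The range of $C_j$ lies in that of $\Gamma_j-\Gamma_{j-1}$ for $j\le k$, and in that of $\one-\Gamma_k$ for $j>k$. There are at most $\nu$ indices. Hence $C^\circ$ is a contraction, and its range lies in $\supp W$.

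The law of $W$ is invariant under permutations, and $C_j$ is an equivariant function of $W$. So $\E[W^{1/2}C_j]$ is invariant and commutes with $P_j$. It follows that
\[
\E[W^{1/2}C_j]=\E[P_jW^{1/2}C_j]=\E[M_j^\dagger C_j]=\E|M_j| .
\]
Thus $T:=\E[W^{1/2}C^\circ]$ is positive and commutes with every $P_j$. We claim that $TP_j\ge g(u_j)P_j$ for all $j$. Given the claim, $C:=C^\circ T^{-1}\sum_jg(u_j)P_j$ is a contraction with $\E[W^{1/2}C]=\sum_jg(u_j)P_j$. The range of $\Phi_{ma}$ lies in the range of a $P_j$ with $d_j=d_a$, so the lemma follows.

\smallskip\noindent\emph{The claim for $j\le k$.}
Write $A:=W^{1/2}Q_j=U|A|$ with $U^\dagger U=Q_j$. Since $|\sqrt y-1|\le|y-1|$,
\[
\delta:=\|A-U\|_2\le\|Q_j(W-\one)Q_j\|_2 ,
\]
and \eqref{eq:variance} gives $\E\delta^2\le\nu^2d_ju_j$. Put $\Gamma:=\Gamma_{j-1}$ and $\Gamma':=UQ_{j-1}U^\dagger$. Then
\[
\|\Gamma UP_j\|_2\overset{\text{(a)}}\le\|\Gamma(\one-\Gamma')\|_2\overset{\text{(b)}}\le\|(\one-\Gamma)\Gamma'\|_2\overset{\text{(c)}}=\|(\one-\Gamma)(U-A)Q_{j-1}\|_2\le\delta .
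\]
Here (a) uses $\Gamma'UP_j=0$. In (b), the squares of the two sides are $\rank\Gamma-\Tr\Gamma\Gamma'$ and $\rank\Gamma'-\Tr\Gamma\Gamma'$, and $\rank\Gamma\le\rank\Gamma'$. Step (c) uses $(\one-\Gamma)AQ_{j-1}=0$.

Consequently $\|\Gamma AP_j\|_2\le2\delta$ and $\|M_j-UP_j\|_2\le2\delta$. Since $\|M_j\|_2^2=\Tr P_jW-\|\Gamma AP_j\|_2^2$, we get
\begin{align*}
\Tr|M_j|\ge\operatorname{Re}\Tr[(UP_j)^\dagger M_j]
&=\tfrac12\big(\Tr P_j+\|M_j\|_2^2-\|M_j-UP_j\|_2^2\big)\\
&\ge\tfrac12\big(\Tr P_j+\Tr P_jW\big)-4\delta^2 .
\end{align*}
So the invariant operator $P_j-\E|M_j|$ has trace at most $4\nu^2d_ju_j$. It is positive, because $\E|M_j|\le(\E|M_j|^2)^{1/2}\le P_j$ by operator concavity and monotonicity of the square root. Fact~\ref{fact:symmetry}(ii) now gives $\E|M_j|\ge(1-4\nu^2u_j)P_j$.

\smallskip\noindent\emph{The claim for $j>k$.}
Write $P:=P_j$, $Q:=Q_k$ and $\gamma:=\Tr Q/(eL_0)\le\nu u_*$. By \eqref{eq:variance},
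\begin{equation}\label{eq:second}
\E\|PWP\|_2^2\le\Tr P+\frac{(\Tr P)^2}{eL_0}\le\nu^2d_j(1+u_j).
\end{equation}
Split $\Gamma_k=\Gamma^++\Gamma^-$ into the spectral projections of $W^{1/2}QW^{1/2}$ for $[\frac12,\infty)$ and $(0,\frac12)$. We have $\Gamma^+\le2W^{1/2}QW^{1/2}$ and $QP=0$, so
\[
\E\|\Gamma^+W^{1/2}P\|_2^2\le2\,\E\|Q(W-\one)P\|_2^2\le2\gamma\nu d_j .
\]
The nonzero eigenvalues of $W^{1/2}QW^{1/2}$ are those of $QWQ$. Hence $\rank\Gamma^-\le4\|Q(W-\one)Q\|_2^2$, and $\E\rank\Gamma^-\le4\gamma\Tr Q$. Two applications of the Cauchy--Schwarz inequality give
\[
\E\|\Gamma^-W^{1/2}P\|_2^2\le\E\Big[\sqrt{\rank\Gamma^-}\,\|PWP\|_2\Big]\le\sqrt{4\gamma\nu^2d_j(1+u_j)\Tr Q}\le\sqrt{8\gamma\nu^3}\;d_j ,
\]
where we used $(1+u_j)\Tr Q=\Tr Q+\gamma d_j\le2\nu d_j$. By the choice of $u_*$, the last two bounds sum to at most $d_j/2$.

Now $|M_j|^2=PWP-PW^{1/2}\Gamma_kW^{1/2}P$, and in particular $\Tr|M_j|^4\le\|PWP\|_2^2$. Fact~\ref{fact:symmetry}(ii) and \eqref{eq:second} yield
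\[
\E|M_j|^2\ge\tfrac12P,\qquad \E|M_j|^4\le\nu^2(1+u_j)P .
\]
For $y,h\ge0$ we have $y\ge hy^2-h^3y^4$. Taking $h=(2\nu\sqrt{1+u_j})^{-1}$ gives $\E|M_j|\ge\frac h4P$. Therefore $TP=\nu^{-1}\E|M_j|\ge g(u_j)P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:direct}]
The shared randomness is $W$. Put $\Upsilon_x:=\Phi'^\dagger C^\dagger\Pi_xC\Phi'$. These operators sum to at most $\one$, and $\Upsilon_x=0$ unless $W_x>0$. Adding the remainder to one sampled outcome gives a POVM with at most $\nu L_0$ outcomes. Alice measures it and Bob outputs $x$. Then $\widetilde\Lambda_x\ge\E\Upsilon_x$.

By Lemma~\ref{lemm:key}, $\E[W^{1/2}C]\Phi'=\Phi-\Delta$, where $\Delta:=\sum_{m,a}\kappa_{ma}\Phi_{ma}$. Using $\E W_x=1$, we obtain
\[
0\le\E\big[(C\Phi'-W^{1/2}\Phi)^\dagger\,\Pi_x\,(C\Phi'-W^{1/2}\Phi)\big]=\E\Upsilon_x-\Lambda_x+\Phi^\dagger\Pi_x\Delta+\Delta^\dagger\Pi_x\Phi .
\]
Conjugate by $\rho^{1/2}$ and recall that $\Pi_x\Phi\rho^{1/2}=\theta_x^{1/2}$. This gives
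\[
\Tr(\theta_x-\widetilde\theta_x)_+\le2\|\Theta^{1/2}\Pi_x\Delta\rho^{1/2}\|_1 .
\]
Sum over $x$, and apply the triangle inequality and Fact~\ref{fact:blocks}(iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:converse}]
Fix a protocol with error $\eps$, and drop the indices $m,a$. Let $k_x$ be the probability that $x$ belongs to $\{x(\omega,l)\}_{l\le L}$. Then $\widetilde\theta_x\le k_x\rho$ and $\sum_xk_x\le L$. This is the standard max-information constraint; compare \cite{BRW14}.

For $x\in\mathcal T$, regard the partial isometry $U_x$ of Fact~\ref{fact:blocks} as an operator on $\mathsf S$, through $\supp\theta_x\subset\mathsf S$. Since $\theta_x=\theta_x^{1/2}(\Pi_x\Phi)\rho^{1/2}$, we have
\[
\Tr U_x^\dagger\theta_x=e\sqrt{\mu\lambda\ell/t}=c/t .
\]
Also $U_x^\dagger\theta_x=\mu U_x^\dagger$, so $c\le\mu te$. Suppose that $\eps<c/4$. Then, with all sums over $\mathcal T$,
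\begin{align*}
c-2\eps\le\Big|\sum_x\Tr U_x^\dagger\widetilde\theta_x\Big|
&\overset{\text{(a)}}\le\Big(\sum_x\Tr\widetilde\theta_xU_xU_x^\dagger\Big)^{1/2}\Big(\sum_x\Tr\widetilde\theta_xU_x^\dagger U_x\Big)^{1/2}\\
&\overset{\text{(b)}}\le\sqrt{(\mu te+\eps)\,L\lambda e}\ \le\ c\sqrt{2L/\ell}\ \le\ c/2 .
\end{align*}
Step (a) is Cauchy--Schwarz applied to $\Tr U_x^\dagger\widetilde\theta_x=\Tr[(U_x^\dagger\widetilde\theta_x^{1/2})(\widetilde\theta_x^{1/2}U_x^\dagger U_x)]$. In (b), the first sum is the probability of a test, which changes by at most $\eps$ when $\widetilde\theta$ is replaced by $\theta$. The second sum is bounded using $\widetilde\theta_x\le k_x\rho$. The resulting inequality contradicts $\eps<c/4$.
\end{proof}

\section{Exponents (Bounds on Error)}\label{sec:exponents}

From now on $\rho,\Lambda_x,\theta_x$ again denote single copies, unless $x\in\mathcal X^n$. Put
\[
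\varphi(s):=sJ_{1+s}\quad(s>0),\qquad\varphi(0):=0 .
\]
Let $\{|x,i\rangle\}_i$ be an eigenbasis of $\theta_x$ in $\mathbb C^d$, with eigenvalues $\mu_{x,i}$. Define
\begin{equation}\label{eq:F}
F:=\sum_{x\in\mathcal X}\ \sum_{i,j:\ \mu_{x,i}+\mu_{x,j}>0}\frac{(\mu_{x,i}-\mu_{x,j})^2}{2(\mu_{x,i}+\mu_{x,j})}\,\big|\langle x,i|\log\rho|x,j\rangle\big|^2 .
\end{equation}

\begin{prop}\label{prop:properties}
The function $\varphi$ has the following properties.
\begin{enumerate}[(i)]
\item (Moments) For all $n$ and $s\ge0$,
\[
\max_{m,a}c_{ma}\ell_{ma}^s\le\mathrm e^{n\varphi(s)}\le\nu^{6(1+s)}\max_{m,a}c_{ma}\ell_{ma}^s .
\]
\item (Regularity) $\varphi$ is real analytic and convex on $[0,\infty)$.
\item (Expansion) $\varphi(s)=sI+\frac{s^2}2(V+F)+O(s^3)$, and $0\le F\le V$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{sec:appendix}. We write $J_\infty:=\lim_{s\to\infty}\varphi'(s)$ and $r_{\mathrm c}:=\varphi'(1)$. If $V>0$, then $\varphi$ is analytic, convex and not affine. So $\varphi'$ is strictly increasing, and $I<r_{\mathrm c}<J_\infty$.

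\subsection{Direct Bound}

\begin{theo}\label{theo:direct}
Let $r>I$. For every POVM,
\begin{equation}\label{eq:direct-general}
\lE(r)\ge\sup_{\alpha>1}\frac{\alpha-1}{2\alpha-1}(r-J_\alpha).
\end{equation}
If all effects have rank one, then also
\begin{equation}\label{eq:direct-rank}
\lE(r)\ge\sup_{\alpha\in(1,2]}(\alpha-1)(r-J_\alpha).
\end{equation}
\end{theo}

\begin{proof}
Take $L_0=\lfloor\mathrm e^{nr}/\nu\rfloor$ and $s=\alpha-1$. We apply Lemma~\ref{lemm:direct} with two choices of $\kappa$, omitting the indices $m,a$ where possible. There are at most $\nu^2$ blocks.

For \eqref{eq:direct-general}, take $\kappa=1-g(u)$, so that $\Phi'=\Phi$. Then $\kappa\le\min\{1,u/u_*\}$, and $u=\ell/(v^2L_0)\le\ell/(c^2L_0)$. Hence
\[
\kappa c\le c\Big(\frac{\ell}{c^2u_*L_0}\Big)^{\frac{s}{1+2s}}=\Big(\frac{c\,\ell^s}{(u_*L_0)^s}\Big)^{\frac1{1+2s}} .
\]
Proposition~\ref{prop:properties}(i) gives \eqref{eq:direct-general}.

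For \eqref{eq:direct-rank}, we have $e_m=1$. So $u=d_a/L_0$ is the same for all blocks that belong to one isotypic component of $\mathsf S$. Blocks of different components have orthogonal domains and orthogonal ranges. It thus suffices to ensure that $\|\sum(1-\kappa_{ma})\Phi_{ma}\|_\infty\le g(u)$ within each component. We consider two cases.

If $u\le u_*$, put $\eta:=8\nu^2u\le1$. Take $\kappa=\eta$ when $v>1/(2\nu^2)$, and $\kappa=0$ otherwise. Within the component,
\[
\Big\|\sum(1-\kappa_{ma})\Phi_{ma}\Big\|_\infty=\Big\|(1-\eta)\sum\Phi_{ma}+\eta\sum_{v_{ma}\le1/(2\nu^2)}\Phi_{ma}\Big\|_\infty\le1-\frac\eta2=g(u).
\]
When $\kappa\neq0$, we have $\kappa=8\nu^2\ell/(v^2L_0)\le32\nu^6\ell/L_0$.

If $u>u_*$, take $\kappa=1$ when $v>g(u)/\nu^2$, and $\kappa=0$ otherwise. The norm bound follows from the triangle inequality. When $\kappa=1$, we have
\[
\frac\ell{L_0}=v^2u>\frac{u}{64\nu^8(1+u)}\ge\frac{u_*}{128\nu^8}\ge2^{-15}\nu^{-12}.
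\]

In both cases $\kappa\le\min\{1,2^{15}\nu^{12}\ell/L_0\}$. For $s\in(0,1]$, Proposition~\ref{prop:properties}(i) therefore gives
\[
\eps_n(\nu L_0)\le2\nu^2\Big(\frac{2^{15}\nu^{12}}{L_0}\Big)^s\mathrm e^{n\varphi(s)},
\]
which proves \eqref{eq:direct-rank}.
\end{proof}

\begin{remark}
A finite rate of shared randomness suffices. By Carath\'eodory's theorem, $\omega$ need take only $(Nd^2)^n+1$ values. Rounding their probabilities to multiples of $1/M$ changes the error by at most $((Nd^2)^n+1)/M$. So an achievable finite exponent $E$ remains achievable with uniform shared randomness of rate $\log(Nd^2)+E$.
\end{remark}

\subsection{Converse Bound}

\begin{theo}\label{theo:converse}
For every POVM with $V>0$ and every $r\in(I,J_\infty)$,
\[
\uE(r)\le\sup_{\alpha>1}(\alpha-1)(r-J_\alpha).
\]
\end{theo}

\begin{proof}
Let $s_r>0$ solve $\varphi'(s_r)=r$, so that the right-hand side equals $s_rr-\varphi(s_r)$. Fix $s>s_r$. For each $n$, choose a block that maximizes $c\,\ell^s$. By Proposition~\ref{prop:properties}(i),
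\[
c\,\ell^s=\mathrm e^{n\varphi(s)+o(n)},\qquad c\,\ell^{s\pm h}\le\mathrm e^{n\varphi(s\pm h)}\quad(0<h<s).
\]
Divide the second relation by the first, let $n\to\infty$, and then let $h\downarrow0$. This shows that $\frac1n\log\ell\to\varphi'(s)>r$, and hence $\frac1n\log c\to\varphi(s)-s\varphi'(s)$. So Lemma~\ref{lemm:converse} applies for large $n$ and gives $\uE(r)\le s\varphi'(s)-\varphi(s)$. Finally let $s\downarrow s_r$.
\end{proof}

\begin{coro}[Optimal exponent for rank-one measurements]\label{coro:exact}
Suppose that all effects have rank one and $\rho\ne\one/d$. Then $I=-\Tr\rho\log\rho<r_{\mathrm c}$, and \eqref{eq:intro-exact} holds with
\begin{equation}\label{eq:J-rank}
J_\alpha=\frac{\alpha}{\alpha-1}\log\sum_{x\in\mathcal X}\big(\Tr\rho\Lambda_x\big)^{\frac1{2\alpha}}\big(\Tr\rho^{\frac1{2\alpha-1}}\Lambda_x\big)^{1-\frac1{2\alpha}} .
\end{equation}
\end{coro}

\begin{proof}
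The conditional states are pure, so $I$ and $V$ are the mean and variance of $-\log\rho$ in the state $\rho$. Hence $V>0$. For $I<r\le r_{\mathrm c}$ we have $s_r\le1$, so Theorem~\ref{theo:converse} matches \eqref{eq:direct-rank}. Each operator in \eqref{eq:J} has a single nonzero singular value, which gives \eqref{eq:J-rank}.
\end{proof}

\begin{coro}[Optimal exponent near the threshold]\label{coro:threshold}
For every POVM with $V>0$, the expansions \eqref{eq:intro-threshold} hold. In particular,
\[
\lim_{r\downarrow I}\frac{\lE(r)}{\ECG(r)}=\lim_{r\downarrow I}\frac{\uE(r)}{\ECG(r)}=\frac{2V}{V+F}\in[1,2].
\]
\end{coro}

\begin{proof}
Insert Proposition~\ref{prop:properties}(iii) into Theorem~\ref{theo:converse}, and into \eqref{eq:direct-general} with $\alpha-1=\delta/(V+F)$. The expansion of $\ECG$ follows from the monotonicity of $\alpha\mapsto I_\alpha^*$ and from $I_\alpha^*=I+\frac{\alpha-1}2V+o(\alpha-1)$ \cite[Proposition~11]{HT16}.
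\end{proof}

\subsection{A Covering Converse}

For a rank-one POVM and $\rho=\one/d$, we have $J_\alpha=\log d$ for all $\alpha$, and Theorem~\ref{theo:converse} does not apply. The obstruction here is different: the codewords of an accurate protocol must nearly resolve the identity.

Write $\Lambda_x=w_x\psi_x$, where the $\psi_x$ are rank-one projections. Assume that they are linearly independent, that is, the POVM is extremal. Let $\{\widehat\psi_x\}$ be the dual basis of their real span, so that $\Tr\widehat\psi_x\psi_y=\delta_{xy}$. Let $\sigma>0$ be the least eigenvalue of the Gram matrix $[\Tr\psi_x\psi_y]_{x,y}$. Put
\[
w:=\max_xw_x,\qquad b:=\max\Big\{\Big\|\sum_x|\widehat\psi_x|\Big\|_\infty,\ \frac1{w\sigma}\Big\}\ge1 .
\]

\begin{theo}\label{theo:covering}
Let $\rho=\one/d$, and let $\Lambda$ be an extremal rank-one POVM with $w<1$. If $1\le k\le n$ and $L\le d^nw^{-k}/4$, then
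\[
\eps_n(L)\ge b^{-k}/8 .
\]
Consequently, $\uE(r)\le\frac{\log b}{\log(1/w)}(r-\log d)$ for $\log d<r<\log(d/w)$.
\end{theo}

\begin{proof}
Let $D:=d^n$, and write $\psi_x,\widehat\psi_x$ for the tensor products along a string $x$. Testing with $\one-\psi_x$ shows that a protocol with error $\eps$ satisfies $\sum_x\Tr\widetilde\Lambda_x(\one-\psi_x)\le\eps D$. So some value of $\omega$ gives a POVM $\{\Upsilon_x\}_{x\in\mathcal C}$, with $\mathcal C\subset\mathcal X^n$ and $|\mathcal C|\le L$, such that
\begin{equation}\label{eq:eta}
\eta:=\frac1D\sum_{x\in\mathcal C}\Tr\Upsilon_x(\one-\psi_x)\le\eps .
\end{equation}
Let $U:=\sum_x|x\rangle\otimes\Upsilon_x^{1/2}$ and $\Delta:=\sum_x|x\rangle\otimes\Upsilon_x^{1/2}(\one-\psi_x)$. Then $U$ is an isometry and $\|\Delta\|_2^2=\eta D$. The operator
\[
A:=(U-\Delta)^\dagger(U-\Delta)=\sum_{x\in\mathcal C}(\Tr\Upsilon_x\psi_x)\,\psi_x
\]
has trace $(1-\eta)D$. Expanding the product gives, for every Hermitian $Y$,
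\begin{equation}\label{eq:cover}
\Tr Y(A-\one)\le2\|Y\|_2\sqrt{\eta D}+\|Y\|_\infty\,\eta D .
\end{equation}

We now build a $Y$ that separates $A$ from $\one$. For a prefix $y\in\mathcal X^k$, let $\Gamma_y$ project onto the span of the ranges of the $\psi_z$ with $(y,z)\in\mathcal C$. Then $\sum_y\Tr\Gamma_y\le L$. Put
\[
Y:=\sum_{y\in\mathcal X^k}\widehat\psi_y\otimes\Gamma_y .
\]
This operator has four properties.
\begin{enumerate}[(a)]
\item $\Tr Y\psi_x=1$ for every $x\in\mathcal C$. Hence $\Tr YA=(1-\eta)D$.
\item For a single letter, $\Tr\widehat\psi_x=w_x$, because $\one=\sum_xw_x\psi_x$. Hence $\Tr Y\le w^kL\le D/4$.
\item The Gram matrix of the $\widehat\psi_y$ is the inverse of that of the $\psi_y$, so it is at most $\sigma^{-k}\one$. Hence $\|Y\|_2^2\le\sigma^{-k}\sum_y\|\Gamma_y\|_2^2\le b^kD/4$.
\item $\pm Y\le\sum_y|\widehat\psi_y|\otimes\one\le b^k\one$.
\end{enumerate}
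Inserting them into \eqref{eq:cover} gives $\frac34\le\sqrt{\eta b^k}+2\eta b^k$, which forces $\eta b^k\ge\frac18$.

For the exponent, take $k=\lceil\log(4L/D)/\log(1/w)\rceil$. In the stated range of rates, $1\le k\le n$ for large $n$.
\end{proof}

\begin{remark}
Cheng and Gao ask how convex splitting can serve in converse proofs \cite[\S6]{CG23}. Inequality~\eqref{eq:cover} is a step in that direction, since it extracts a covering code from an arbitrary protocol. The code is neither random nor uniformly weighted, so the known converses for convex splitting do not apply to it.
\end{remark}

\section{Applications to Particular Measurements}\label{sec:app}

\subsection{Eigenbases and Unbiased Bases}\label{sec:bases}

Let $\rho\ne\one/d$, and let $G(t):=(1+t)\log\Tr\rho^{1/(1+t)}$.

For the measurement in an eigenbasis of $\rho$, formula \eqref{eq:J-rank} gives $\varphi=G$. This recovers the classical source coding exponent. Here $F=0$, so the ratio in Corollary~\ref{coro:threshold} is two.

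Now measure in a basis unbiased to an eigenbasis, such as its Fourier transform. Then $\Tr f(\rho)\Lambda_x=\Tr f(\rho)/d$ for every function $f$, so $\varphi(s)=\frac12G(2s)$ and $F=V$. Corollary~\ref{coro:exact} gives
\[
\lE(r)=\uE(r)=\tfrac12\max_{t\in[0,2]}\big(tr-G(t)\big),\qquad I<r\le G'(2).
\]
In \eqref{eq:CG}, put $t=(\alpha-1)/\alpha$ and choose $\sigma_R\propto\theta_R^{1/(1+t)}$. This shows that $tI_\alpha^*\le G(t)$, and so $\ECG(r)\ge\frac12\max_{t\in[0,1/2]}(tr-G(t))$. Therefore
\[
\lE(r)=\uE(r)=\ECG(r),\qquad I<r\le G'(1/2).
\]
On this interval no protocol improves on the exponent of Cheng and Gao.

\subsection{Equiangular Tight Frames}

An equiangular tight frame is a POVM $\Lambda_x=\frac dN\psi_x$ whose rank-one projections satisfy $\Tr\psi_x\psi_y=\tau:=\frac{N-d}{d(N-1)}$ for $x\ne y$.

\begin{coro}\label{coro:frames}
For $\rho=\one/d$ and an equiangular tight frame with $N>d\ge2$, the bounds \eqref{eq:intro-frames} hold.
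\end{coro}

\begin{proof}
Here $I_\alpha^*=J_\alpha=\log d$. So $\ECG(r)=(r-\log d)/4$, and \eqref{eq:direct-rank} with $\alpha=2$ gives the lower bound. The least eigenvalue of the Gram matrix is $\sigma=1-\tau>0$, and the dual basis is $\widehat\psi_x=(\psi_x-\tau\one)/(1-\tau)$. Hence
\[
\sum_x|\widehat\psi_x|=\sum_x\Big(\psi_x+\frac\tau{1-\tau}(\one-\psi_x)\Big)=\Big(\frac{2N}d-1\Big)\one,\qquad
\frac1{w\sigma}=\frac{N-1}{d-1}\le\frac{2N}d-1 .
\]
Apply Theorem~\ref{theo:covering} with $w=d/N$ and $b=2N/d-1$.
\end{proof}

Singer difference sets give such frames with $N=d^2-d+1$ whenever $d-1$ is a prime power \cite{XZG05}. For these, throughout $\log d<r<\log N$,
\[
4\le\frac{\lE(r)}{\ECG(r)}\le\frac{\uE(r)}{\ECG(r)}\le4+\frac{4\log2}{\log(d-1)} .
\]

\subsection{The Tetrahedral Measurement}

The last example shows that \eqref{eq:direct-rank} need not be tight at high rates. The construction follows the classical use of linear codes with large dual distance.

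\begin{prop}\label{prop:tetra}
For $\rho=\one/2$ and the equiangular tight frame with $d=2$ and $N=4$,
\[
\lim_{r\uparrow\log4}\lE(r)\ge\tfrac34\log3>\log2 .
\]
\end{prop}

\begin{proof}
Let $D=2^n$. We first show that any POVM $\{\Upsilon_x\}_{x\in\mathcal C}$ yields a protocol with $|\mathcal C|$ messages whose error is the number $\eta$ defined in \eqref{eq:eta}. On each qubit, Alice applies a shared uniformly random rotation of the tetrahedron before measuring. Bob undoes it on the label. Then $\widetilde\Lambda_x$ commutes with the threefold rotation about each $\psi_{x_i}$, and hence with $\psi_x$. By transitivity, $\Tr\widetilde\Lambda_x\psi_x=(1-\eta)D/4^n$. Since $\Lambda_x=(D/4^n)\psi_x$, the error \eqref{eq:error} equals $\eta$.

Put $A:=\frac D{|\mathcal C|}\sum_{x\in\mathcal C}\psi_x$. Take the pretty good measurement \cite{HW94} $\Upsilon_x=\frac D{|\mathcal C|}A^{-1/2}\psi_xA^{-1/2}$, completed arbitrarily on $\ker A$. The inequalities of Jensen and H\"older give
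\[
1-\eta\ge(\Tr A^{1/2}/D)^2\ge D/\Tr A^2,\qquad\text{so}\qquad\eta\le\Tr A^2/D-1 .
\]

Identify $\mathcal X$ with $\mathbb F_4$, and let $\chi_u$ be its additive characters. For single letters, $2\Tr\psi_x\psi_y=1+\frac13\sum_{u\ne0}\chi_u(x-y)$. For a linear code $\mathcal C$, it follows that
\[
\eta\le\sum_{u\in\mathcal C^\perp\setminus\{0\}}3^{-|u|},
\]
where $|u|$ is the Hamming weight. Fix $\zeta\in(0,\frac34)$. By the Gilbert--Varshamov bound, there are linear codes over $\mathbb F_4$ of positive rate and minimum distance at least $(\frac34-\zeta)n$, for all large $n$. For $r$ close to $\log4$, take for $\mathcal C^\perp$ a smallest subcode with $|\mathcal C|\le\mathrm e^{nr}$. This gives $\lE(r)\ge(\frac34-\zeta)\log3-(\log4-r)$. Let $r\uparrow\log4$ and then $\zeta\downarrow0$.
\end{proof}

\section{Conclusions and Discussions}\label{sec:conclusions}

With free shared randomness, the room for improving \eqref{eq:CG} depends on the measurement. When $V>0$, the best possible gain at the threshold is the factor $2V/(V+F)$. There is no gain at low rates for unbiased bases. For equiangular tight frames of large redundancy on the maximally mixed state, the best possible gain tends to four.

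Three problems remain open. First, we have not determined the exponent of rank-one measurements above the critical rate, or on the maximally mixed state. Proposition~\ref{prop:tetra} suggests that this involves questions of coding theory. Second, for effects of higher rank our bounds are shown to agree only to leading order at the threshold. The proof of \eqref{eq:direct-rank} needs the attenuation $g(u_{ma})$ to be independent of $m$. Third, we have not optimized the rate of shared randomness. The bound of Cheng and Gao also covers the regime where this resource is scarce, and we claim no improvement there.

\appendix
\section{Properties of the Information Quantity}\label{sec:appendix}

\begin{proof}[Proof of Proposition~\ref{prop:properties}]
Put $\alpha=1+s$ and $p=1+2s$.

Item (i): We use the $n$-fold notation of Section~\ref{sec:prelim}. Let
\[
B_x:=\Theta^{\frac1{2p}}\Pi_x\Phi\rho^{\frac1{2p}}=\theta_x^{\alpha/p}\rho^{-s/p}.
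\]
Schatten norms are multiplicative under tensor products, so $\mathrm e^{n\varphi(s)/\alpha}=\sum_x\|B_x\|_p^{p/\alpha}$. For $x\in\mathcal T_m$, Fact~\ref{fact:blocks} gives
\[
\|K_mB_xS_a\|_p^p=e_m\sqrt{\mu_m\lambda_a}\,(\ell_{ma}/t_m)^{p/2}=c_{ma}\ell_{ma}^s\,t_m^{-\alpha}.
\]
Hence $\sum_x\|K_mB_xS_a\|_p^{p/\alpha}=(c_{ma}\ell_{ma}^s)^{1/\alpha}$. The left inequality follows from $\|K_mB_xS_a\|_p\le\|B_x\|_p$. For the right inequality, the triangle inequality and $p/\alpha\le2$ give
\[
\|B_x\|_p^{p/\alpha}\le\nu^4\sum_{m,a}\|K_mB_xS_a\|_p^{p/\alpha}.
\]
Sum over $x$, and bound the sum over $m,a$ by $\nu^2$ times its largest term.

Item (ii): By (i), $\varphi$ is a pointwise limit of maxima of affine functions, so it is convex. Return to single copies, and write $\theta_x=p_X(x)\rho_x$ with $\Tr\rho_x=1$. Then
\begin{equation}\label{eq:phi-f}
\varphi(s)=\alpha\log\sum_xp_X(x)f_x(s,\tfrac12+s)^{1/\alpha},\qquad
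f_x(s,z):=\Tr\Big(\rho_x^{\frac{1+s}{2z}}\rho^{-\frac sz}\rho_x^{\frac{1+s}{2z}}\Big)^z .
\end{equation}
The matrix in parentheses is positive definite on $\supp\rho_x$. So $f_x$ is real analytic for $s>-1$ and $z>0$, and $\varphi$ is real analytic on a neighborhood of $[0,\infty)$.

Item (iii): Put $H_x:=\log\rho_x-\log\rho$, where $\log\rho_x$ is zero on $\ker\rho_x$, and $D_x:=\Tr\rho_xH_x$. Then
\[
I=\sum_xp_X(x)D_x,\qquad V=\sum_xp_X(x)\Tr\rho_x(H_x-I\one)^2 .
\]
For every $z$ we have $f_x(0,z)=1$ and $\partial_sf_x(0,z)=D_x$. Hence $f_x(s,\frac12+s)=f_x(s,\frac12)+O(s^3)$. At $z=\frac12$, the matrix in \eqref{eq:phi-f} is
\[
\rho_x^2+Z,\qquad Z=2s\,\rho_xH_x\rho_x+2s^2\rho_xH_x^2\rho_x+O(s^3).
\]
Work in an eigenbasis of $\rho_x$, with eigenvalues $q_i$. On $\supp\rho_x$, the second-order expansion of the trace of a square root reads
\[
\Tr\sqrt{\rho_x^2+Z}=1+\frac12\Tr\rho_x^{-1}Z-\frac14\sum_{i,j}\frac{|Z_{ij}|^2}{q_iq_j(q_i+q_j)}+O(\|Z\|_\infty^3).
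\]
So the coefficient of $s^2$ in $f_x(s,\frac12)$ is
\[
\sum_{q_i+q_j>0}|(H_x)_{ij}|^2\Big(\frac{q_i+q_j}2-\frac{q_iq_j}{q_i+q_j}\Big)=\frac12\big(\Tr\rho_xH_x^2+F_x\big),
\qquad F_x:=\sum_{q_i+q_j>0}\frac{(q_i-q_j)^2}{2(q_i+q_j)}|(H_x)_{ij}|^2 .
\]
The off-diagonal entries of $H_x$ are those of $-\log\rho$, so $F=\sum_xp_X(x)F_x$. We have shown that
\[
\log f_x(s,\tfrac12+s)=sD_x+\tfrac{s^2}2\big(\Tr\rho_xH_x^2-D_x^2+F_x\big)+O(s^3).
\]
Inserting this into \eqref{eq:phi-f} gives the stated expansion. Finally,
\[
F_x\le\sum_{i\ne j}\frac{q_i+q_j}2|(H_x)_{ij}|^2\le\Tr\rho_x(H_x-I\one)^2,
\]
which gives $F\le V$.
\end{proof}

\end{document}
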